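\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ub}[1]{\overline{#1}}
\newcommand{\lb}[1]{\underline{#1}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{Truncated Inference at Optimal Cost:\\ Tight Complexity Bounds for Latent Variable Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many estimation tasks minimize an average of $N$ terms, each of which is a minimum over its own latent variable. Zach and Le showed that truncated inference, stopped by a duality gap test, reaches stationarity asymptotically without storing the latent variables. We determine how much inference this takes. For smooth terms that are convex in the latent variable, finding an $\eps$-stationary point costs $\Theta(\min\{N,\eps^{-2}\}\,\eps^{-3})$ gradient evaluations, inference included. Cold-started truncated inference attains this bound, and no randomized first-order method beats it, even with unlimited memory. For strongly convex inference we determine the cost for all $N$ and all sufficiently large condition numbers, up to one logarithm. We also weaken the condition $\sum_t\rho_t<\infty$ for almost sure convergence of the stochastic method to $\sum_t\alpha_t\rho_t<\infty$, where $\rho_t$ are the tolerances and $\alpha_t$ the step sizes. The new result does not assume bounded iterates, and its condition is necessary for monotone tolerances.
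\end{abstract}

\section{Introduction}

This paper studies the cost of solving problems of the form
\begin{align}
 \min_{\theta\in\RR^d} J(\theta),\qquad J(\theta)=\frac1N\sum\nolimits_{i=1}^N J_i(\theta),\qquad J_i(\theta)=\min_{u_i\in\cU}\ub J_i(\theta,u_i).
 \label{eq:problem}
\end{align}
The model parameters $\theta$ are shared, whereas each data item has a private latent variable $u_i$, such as a confidence weight or a vector of network activations. Every choice of $\vu=(u_1,\dotsc,u_N)$ gives an upper bound $\ub J(\theta,\vu)=\frac1N\sum_i\ub J_i(\theta,u_i)$ on $J(\theta)$. Minimization over $u_i$ is called inference.

Storing $\vu$ can be too expensive, and so can exact inference. Zach and Le~\cite{zach} proposed two majorization-minimization (MM) methods, ReGeMM and SuDeMM, that run inference from scratch and stop it once the duality gap passes a test. Their main results state that the gradient of the current upper bound tends to zero. The stochastic version assumes summable tolerances and bounded iterates. These results do not bound the work spent on inference, which leaves three questions:
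\begin{enumerate}
\item How many gradient evaluations does truncated inference need in total to make the true objective $J$ nearly stationary?
\item Can a method that stores and warm-starts all latent variables do better?
\item How slowly may the tolerances decrease in the stochastic method?
\end{enumerate}
Theorem~\ref{thm:main} in Section~\ref{sec:setting} answers the first two. In the worst case, storing the latent variables gains at most a constant factor when inference is convex, and at most a logarithmic factor when it is strongly convex. The upper bounds are proved in Sections~\ref{sec:sudemm} and~\ref{sec:vr}. The lower bound, which is the main technical contribution, is proved in Section~\ref{sec:lower}. Theorem~\ref{thm:as} in Section~\ref{sec:stochastic} answers the third question.

\section{Related Work}

The closest work is~\cite{zach}, which builds on generalized MM~\cite{parizi}. Incremental MM~\cite{miso} stores one surrogate per term, and stochastic MM~\cite{smm} averages surrogates over time. Inexact variants of the latter are analyzed in~\cite{mensch,lyu}. For smooth objectives, rates of biased stochastic gradient descent in terms of the squared bias are known~\cite{ajalloeian,salehi}. Our objective is only weakly concave and may have kinks. For such functions, asymptotic convergence with unbiased subgradients and growing batches is shown in~\cite{wang}. That optimal sample complexity need not require warm starts was shown for bilevel problems with a contractive lower level in~\cite{grazzi}.

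Our upper bounds adapt known tools. We use the sup-convolution~\cite{lasry} in the way Davis and Drusvyatskiy~\cite{davis} use the Moreau envelope of a weakly convex function; see~\cite{lin} for their argument with an approximate inner maximization. Section~\ref{sec:vr} uses the SARAH/SPIDER estimator~\cite{sarah,spider}. Variance reduction for differences of convex functions is studied in~\cite{dc}, and the benefit of separating upper from lower curvature is known from~\cite{allenzhu,zhougu}.

For smooth finite sums without latent variables, the optimal complexity under smoothness of each term was recently settled by Peng, Tang and Jia~\cite{peng}. Tight or nearly tight bounds are also known for minimax problems~\cite{zhang,pan,wgy}, including finite sums with one shared dual variable~\cite{wu}. There the inner variable is maximized. Lower bounds for bilevel optimization~\cite{chen} concern a larger class, in which the inner and outer objectives may differ. None of these results bounds the inference work in Eq.~\ref{eq:problem} from below, and we know of no earlier result that does.

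Our hard instances use Nesterov's tridiagonal quadratic~\cite{nesterovbook}, random rotations with flat regions~\cite{woodworth,carmon}, and the insertion of inner chains into an outer chain~\cite{zhang,pan}. Spreading the secret direction of each stage over all terms appears in~\cite{peng,wu}. Latches, gates that are forced to be $0$ or $1$, and a single active stage also appear in~\cite{wu}. What we add is a way to hide each term's share of that direction behind a private, strongly convex minimization on a bounded domain. The costs of the stages, the terms and the inference steps then multiply.

\section{Measuring Progress with Families of Upper Bounds}
\label{sec:setting}

\paragraph{General setting}
Throughout, the minima in Eq.~\ref{eq:problem} defining $J_i$ are attained, $J\ge0$, and each $\ub J_i$ is differentiable in $\theta$ with
\begin{align}
 \ub J_i(\theta+w,u)\le\ub J_i(\theta,u)+\nabla_\theta\ub J_i(\theta,u)^Tw+\tfrac L2\norm w^2\qquad\text{for all }\theta,w,u.
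 \label{eq:upper}
\end{align}
We write $\lb J_i$ for any available lower bound on $J_i$ at the current parameters, for example a dual value, and $\lb J$ for the average of these bounds.

For complexity statements we use the class $\cP=\cP(N,L,\mu,D,\Delta)$ of problems, in any finite dimensions, with the following properties:
\begin{enumerate}
\item $\cU$ is closed and convex, contains $0$, and lies in the ball of radius $D$ around $0$;
\item each $\ub J_i$ has an $L$-Lipschitz gradient on $\RR^d\times\cU$ and is $\mu$-strongly convex in $u$, where $0\le\mu\le L$;
\item $J(\theta^{(0)})\le\Delta$ at the starting point $\theta^{(0)}=0$;
\item $\frac1N\sum_i\norm{\nabla_\theta\ub J_i(\theta,0)-\nabla_\theta\ub J(\theta,\mathbf 0)}^2\le L^2D^2$ for all $\theta$.
\end{enumerate}
The last item is the usual variance bound and is needed only for subsampling. A method knows $\cU$ and the parameters of the class. In one \emph{call} it chooses $i$ and $(\theta,u)\in\RR^d\times\cU$, and it receives the value and the full gradient of $\ub J_i$ there. A method is \emph{stateless} if it starts every inference at $u=0$ and holds only a constant number of vectors of the size of $\theta$ or of a single $u_i$.

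\paragraph{The stationarity measure}
By Eq.~\ref{eq:upper}, $J-\frac L2\norm\cdot^2$ is concave. The Clarke subdifferential $\partial J(\theta)$ is therefore the nonempty set of all $g$ with $J(\theta+w)\le J(\theta)+g^Tw+\frac L2\norm w^2$ for all $w$. Define
\begin{align}
 \Phi(\theta)=\max_{\vartheta}\big\{J(\vartheta)-L\norm{\vartheta-\theta}^2\big\},\qquad S(\theta)=\norm{\nabla\Phi(\theta)}.
\end{align}
The maximand is $L$-strongly concave. We denote its maximizer by $\hat\theta$.

\begin{lemma}
\label{lem:envelope}
We have $J\le\Phi\le2J$. The gradient $\nabla\Phi(\theta)=2L(\hat\theta-\theta)$ is $2L$-Lipschitz and belongs to $\partial J(\hat\theta)$. For any $\vu$, with $g=\nabla_\theta\ub J(\theta,\vu)$ and $\gamma=\ub J(\theta,\vu)-J(\theta)$,
\begin{align}
 g^T\nabla\Phi(\theta)\ge\tfrac12S(\theta)^2-2L\gamma,\qquad S(\theta)^2\le4\norm g^2+8L\gamma.
 \label{eq:key}
\end{align}
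\end{lemma}
\begin{proof}
Let $s=2L(\hat\theta-\theta)$. Strong concavity gives
\begin{align}
 J(\hat\theta+w)-L\norm{\hat\theta+w-\theta}^2\le\Phi(\theta)-\tfrac L2\norm w^2\qquad\text{for all }w,
 \label{eq:concave}
\end{align}
which rearranges to $s\in\partial J(\hat\theta)$. It also gives
\[
 \Phi(\theta+h)\le\Phi(\theta)+s^Th-L\norm h^2+\max_w\big\{2Lw^Th-\tfrac L2\norm w^2\big\}=\Phi(\theta)+s^Th+L\norm h^2.
\]
The choice $\vartheta=\hat\theta$ gives $\Phi(\theta+h)\ge\Phi(\theta)+s^Th-L\norm h^2$. Hence $\nabla\Phi(\theta)=s$, and $\nabla\Phi$ is $2L$-Lipschitz.

Clearly $J\le\Phi$. For $g'\in\partial J(\theta)$ we have $\Phi(\theta)\le J(\theta)+\norm{g'}^2/(2L)$ and $0\le J(\theta-g'/L)\le J(\theta)-\norm{g'}^2/(2L)$. Thus $\Phi\le2J$.

Finally let $h=\hat\theta-\theta$. Eq.~\ref{eq:concave} with $w=-h$ and Eq.~\ref{eq:upper} yield
\[
 \tfrac{3L}2\norm h^2\le J(\hat\theta)-J(\theta)\le\gamma+g^Th+\tfrac L2\norm h^2.
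\]
Multiplying by $2L$ proves the first inequality in Eq.~\ref{eq:key}. The second follows from $g^Ts\le\norm g^2+\norm s^2/4$.
\end{proof}

Thus $S(\theta)\le\eps$ places $\theta$ within $\eps/(2L)$ of a point with a subgradient of norm at most $\eps$, and $S(\theta)=0$ implies $0\in\partial J(\theta)$. Where $J$ is differentiable, exact inference in Eq.~\ref{eq:key} gives $S\le2\norm{\nabla J}$.

\paragraph{The main result}
For a target accuracy $\eps>0$ let
\begin{align}
 \Gamma=\frac{L\Delta}{\eps^2},\qquad R=\frac{LD}\eps,\qquad\kappa=\frac L\mu\in[1,\infty],\qquad K=\min\{\sqrt\kappa,R\},\qquad n=\min\{N,R^2\},
\end{align}
and set
\begin{align}
 \cC=K\big(n+\Gamma\min\{n,K\sqrt n\}\big).
\end{align}

\begin{theorem}
\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for all $N\ge1$ whenever $K,\Gamma\ge C$.
\begin{enumerate}
\item[(a)] There is a stateless method that, on every problem in $\cP$, makes at most $C\,\cC\log(2R/K)$ calls and returns $\theta$ with $\EE S(\theta)^2\le\eps^2$.
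\item[(b)] For every randomized method that makes at most $c\,\cC$ calls, with no restriction on its memory or its queries, there is a problem in $\cP$ with differentiable $J$ on which its output satisfies $S(\theta)\ge2\eps$ and $\norm{\nabla J(\theta)}\ge2\eps$ with probability at least $3/4$.
\end{enumerate}
\end{theorem}

The two bounds agree up to a constant when $\kappa\ge R^2$, and in particular when $\mu=0$. Table~\ref{tab:regimes} lists the regimes. From now on $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ hide absolute constants only.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Regime & Order of $\cC$ & Method\\
\midrule
$\kappa\ge R^2$, $N\le R^2$ & $NL^2D\Delta/\eps^3$ & SuDeMM\\
$\kappa\ge R^2$, $N>R^2$ & $L^4D^3\Delta/\eps^5$ & stochastic SuDeMM\\
$n\le\kappa<R^2$ & $n\sqrt\kappa\,L\Delta/\eps^2$ & Alg.~\ref{alg:vr}, up to a logarithm\\
$\kappa<n$ & $n\sqrt\kappa+\kappa\sqrt n\,L\Delta/\eps^2$ & Alg.~\ref{alg:vr}, up to a logarithm\\
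\bottomrule
\end{tabular}
\caption{The optimal number of calls, inference included.}
\label{tab:regimes}
\end{table}

\paragraph{The cost of one inference}
All three methods need at most the inference accuracy
\begin{align}
 \delta_\eps=\frac{\eps^2}{64L}.
\end{align}
We use Nesterov's method~\cite[Theorem~2]{nesterov}. Consider a convex function with $L$-Lipschitz gradient on a closed convex set, and let $u^*$ be a minimizer. Started at $u^0$, the method returns after $k$ gradient evaluations at feasible points a feasible point with objective error at most $2L\norm{u^0-u^*}^2/k^2$.

From $u^0=0$, therefore, $O(R)$ calls give error $\delta_\eps$. If $\kappa<R^2$, we restart every $\lceil\sqrt{8\kappa}\,\rceil$ calls. The error after the first run is at most $\mu D^2/4$, and by strong convexity each further run halves it. Since $\mu D^2/\delta_\eps=64R^2/\kappa$, in both cases one inference costs
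\begin{align}
 O\big(K\log(2R/K)\big)\ \text{calls}.
 \label{eq:inference}
\end{align}
At that point $\lb J_i=\ub J_i-\delta_\eps$ is a valid lower bound. A dual bound may allow an earlier stop.

\section{Sufficient Descent with a Gap Floor}
\label{sec:sudemm}

We add a floor $\delta\ge0$ to the SuDeMM test of~\cite{zach}, which is the case $\delta=0$. A positive floor keeps inference finite when the gradient is small. Fix $\rho\in[0,1)$. Iteration $t$ finds $\vu^{(t)}$ such that $g_t=\nabla_\theta\ub J(\theta^{(t-1)},\vu^{(t)})$ satisfies
\begin{align}
 \ub J(\theta^{(t-1)},\vu^{(t)})-\lb J\le\frac\rho{2L}\norm{g_t}^2+\delta,
 \label{eq:test}
\end{align}
and it sets $\theta^{(t)}=\theta^{(t-1)}-g_t/L$.

\begin{proposition}
\label{prop:batch}
In the general setting, $\displaystyle\frac1T\sum_{t=0}^{T-1}S(\theta^{(t)})^2\le\frac{16L}{1-\rho}\Big(\frac{J(\theta^{(0)})}T+\delta\Big)$.
\end{proposition}
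\begin{proof}
Eqs.~\ref{eq:upper} and~\ref{eq:test} give $J(\theta^{(t)})\le J(\theta^{(t-1)})+\delta-\frac{1-\rho}{2L}\norm{g_t}^2$. The average of $\norm{g_t}^2$ over $t\le T$ is thus at most $\frac{2L}{1-\rho}(J(\theta^{(0)})/T+\delta)$. Insert this into $S(\theta^{(t-1)})^2\le4(1+\rho)\norm{g_t}^2+8L\delta$, which follows from Eq.~\ref{eq:key}.
\end{proof}

On $\cP$ take $\rho=1/2$, $\delta=\delta_\eps$ and $T=\lceil64\Gamma\rceil$. A uniformly chosen iterate among $\theta^{(0)},\dotsc,\theta^{(T-1)}$ then has $\EE S^2\le\eps^2$. Inferring each term to accuracy $\delta_\eps$ passes the test, and $g_t$ can be summed one term at a time. The method is therefore stateless and uses $O(N\Gamma)$ inferences.

\begin{remark}
Lemma~\ref{lem:envelope} also applies to ReGeMM with parameter $\eta\in(0,1)$. The quantities $c_t$ in the analysis of~\cite{zach} satisfy $\sum_tc_t\le\ub J(\theta^{(0)},\vu^{(0)})/\eta$ and $\norm{g_t}^2\le2Lc_{t+1}$, and the ReGeMM test bounds the gap by $(1-\eta)c_t$. Hence $\sum_tS(\theta^{(t)})^2\le16L\,\ub J(\theta^{(0)},\vu^{(0)})/\eta$.
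\end{remark}

\subsection{The stochastic setting}
\label{sec:stochastic}

Alg.~\ref{alg:stochastic} is the stochastic method of~\cite{zach}, again with a floor. We assume that the result of inference is determined by the history $\cF_{t-1}$ and the sampled index.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Require $\theta^{(0)}$ and deterministic sequences $\alpha_t>0$, $\rho_t\ge0$, $\delta_t\ge0$
\For{$t=1,2,\dotsc$}
\State Draw $i$ uniformly from $\{1,\dotsc,N\}$
\State Find $u$ with $\ub J_i(\theta^{(t-1)},u)-\lb J_i\le\frac{\rho_t}2\norm{g_t}^2+\delta_t$, where $g_t=\nabla_\theta\ub J_i(\theta^{(t-1)},u)$
\State $\theta^{(t)}\gets\theta^{(t-1)}-\alpha_tg_t$
\EndFor
\end{algorithmic}
\caption{Stochastic SuDeMM with a gap floor}
\label{alg:stochastic}
\end{algorithm}

Let $u_i^{(t)}$ be the value that inference would return if $i$ were drawn at time $t$. Write $V_t=\EE[\norm{g_t}^2\mid\cF_{t-1}]$, $\Phi_t=\Phi(\theta^{(t)})$ and $S_t=S(\theta^{(t)})$. Then $\EE[g_t\mid\cF_{t-1}]=\nabla_\theta\ub J(\theta^{(t-1)},\vu^{(t)})$, and the gap of $\vu^{(t)}$ is at most $\rho_tV_t/2+\delta_t$. Lemma~\ref{lem:envelope} gives
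\begin{align}
 \EE[\Phi_t\mid\cF_{t-1}]\le\Phi_{t-1}-\frac{\alpha_t}2S_{t-1}^2+L\alpha_t(\alpha_t+\rho_t)V_t+2L\alpha_t\delta_t.
 \label{eq:onestep}
\end{align}
The analysis in~\cite{zach} tracks $\ub J$ and pays the whole gap in every step. In Eq.~\ref{eq:onestep} the gap is multiplied by the step size.

\begin{proposition}
\label{prop:stochastic}
Consider a problem in $\cP$ with $R\ge1$. Let $\alpha_t=\alpha=1/(576LR^2)$, $\rho_t\le\alpha$, $\delta_t=\delta_\eps$ and $T=\lceil16\Delta/(\alpha\eps^2)\rceil$. Then $\frac1T\sum_{t=0}^{T-1}\EE S_t^2\le\eps^2$.
\end{proposition}
\begin{proof}
Each function $\ub J_i(\cdot,u)-\ub J_i(\cdot,0)$ is $LD$-Lipschitz, hence so is $J-\ub J(\cdot,\mathbf0)$. As $\nabla\Phi(\theta)\in\partial J(\hat\theta)$, we get $\norm{\nabla_\theta\ub J(\hat\theta,\mathbf0)}\le S(\theta)+LD$ and thus $\norm{\nabla_\theta\ub J(\theta,\mathbf0)}\le\frac32S(\theta)+LD$. Passing to single terms and then from $0$ to $u_i^{(t)}$ adds at most $LD$ each to the root mean square. Therefore
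\[
 V_t\le\big(\tfrac32S_{t-1}+3LD\big)^2\le\tfrac92S_{t-1}^2+18L^2D^2.
\]
Since $9L\alpha\le1/4$ and $36L^3D^2\alpha=\eps^2/16$, Eq.~\ref{eq:onestep} yields $\EE\Phi_t\le\EE\Phi_{t-1}-\frac\alpha4\EE S_{t-1}^2+\frac3{32}\alpha\eps^2$. Summing and using $\Phi_0\le2\Delta$ bounds the average by $8\Delta/(\alpha T)+\frac38\eps^2\le\eps^2$.
\end{proof}

This method uses $O(R^2\Gamma)$ inferences, independently of $N$. Eq.~\ref{eq:onestep} also identifies the tolerance schedules under which the whole sequence becomes stationary.

\begin{theorem}
\label{thm:as}
Consider Alg.~\ref{alg:stochastic} in the general setting, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
\begin{enumerate}
\item[(a)] Let $\sum_t\alpha_t(\rho_t+\delta_t)<\infty$. Then, almost surely on the event
\[
 \mathcal E=\Big\{\sup_t\frac{V_t}{1+J(\theta^{(t-1)})}<\infty\Big\},
\]
we have $S_t\to0$, and every accumulation point of the iterates is stationary for $J$. The event $\mathcal E$ is certain if the gradients $g_t$ are uniformly bounded. It is also certain if all $J_i\ge0$, $\rho_t\le1/(2L)$ and $\sup_t\delta_t<\infty$.
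\item[(b)] Let $\rho_t$ be nonincreasing with $\sum_t\alpha_t\rho_t=\infty$, and let $\delta_t=0$. Then there are a smooth problem with $N=d=2$, strongly convex in $u$, and an admissible inference rule with uniformly bounded $g_t$, such that neither $S_t$ nor $\nabla J(\theta^{(t)})$ tends to zero on any run.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:as}. The setting of~\cite{zach} has bounded iterates, bounded gradients and differentiable $J$. A differentiable weakly concave function is continuously differentiable, so in that setting part~(a) gives $\nabla J(\theta^{(t)})\to0$. For $\alpha_t=1/t$, the tolerance $\rho_t=1/\log^2(t+1)$ now suffices, whereas summability excludes even $\rho_t=1/t$. The iterates in part~(b) are unbounded, and we do not claim necessity under an additional boundedness assumption.

\section{Variance-Reduced Truncated Inference}
\label{sec:vr}

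Consider now a problem in $\cP$ with $\mu>0$. The exact latent minimizer is $\kappa$-Lipschitz in $\theta$, so $\nabla J_i$ is $(1+\kappa)L$-Lipschitz by Danskin's theorem. The standard SPIDER bound with this constant has the leading term $\kappa\sqrt n\,\Gamma$, counted in inferences. We save a factor $\sqrt\kappa$. The reason is that large curvature of $J_i$ can only be negative, so a large change of the gradient comes with additional descent.

Let $u_i(\theta)$ be the result of deterministic cold-started inference to accuracy $\delta=\delta_\eps$. Put $g_i(\theta)=\nabla_\theta\ub J_i(\theta,u_i(\theta))$, the partial gradient, and $g=\frac1N\sum_ig_i$. Alg.~\ref{alg:vr} recomputes these quantities whenever it needs them, so it is stateless.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Require $\theta^{(0)}$, $T=\lceil16\Gamma\rceil$, $q=\lceil\sqrt{n/\kappa}\,\rceil$, $B=\lceil12\kappa q\rceil$, $B_0=\lceil128R^2\rceil$
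\For{$t=0,\dotsc,T-1$}
\If{$q$ divides $t$}
\State $\tilde g_t\gets$ mean of $g_i(\theta^{(t)})$ over $B_0$ i.i.d.\ uniform indices (over all $i$ if $N\le B_0$)
\Else
\State $\tilde g_t\gets\tilde g_{t-1}+{}$mean of $g_i(\theta^{(t)})-g_i(\theta^{(t-1)})$ over $B$ i.i.d.\ uniform indices
\EndIf
\State $\theta^{(t+1)}\gets\theta^{(t)}-\tilde g_t/L$
\EndFor
\State \Return $\theta^{(t)}$ for an independent uniform $t\in\{0,\dotsc,T-1\}$
\end{algorithmic}
\caption{Variance-reduced truncated inference}
\label{alg:vr}
\end{algorithm}

\begin{proposition}
\label{prop:vr}
For $R,\Gamma\ge1$, Alg.~\ref{alg:vr} uses $O(n+\Gamma\min\{n,\sqrt{\kappa n}\})$ inferences, and its output satisfies $\EE S^2\le\eps^2$.
\end{proposition}
\begin{proof}
Consider the slack of the quadratic upper bound,
\[
 E_i(\theta;w)=\ub J_i(\theta,u_i(\theta))+g_i(\theta)^Tw+\tfrac L2\norm w^2-J_i(\theta+w).
\]
As a function of $w$ it is nonnegative and has a $3\kappa L$-Lipschitz gradient. Hence
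\begin{align}
 \norm{g_i(\theta)+Lw-\nabla J_i(\theta+w)}^2\le6\kappa L\,E_i(\theta;w).
 \label{eq:slack}
\end{align}
Applying this also at $(\theta+w;0)$, where the slack is at most $\delta$, gives
\begin{align}
 \norm{g_i(\theta+w)-g_i(\theta)-Lw}^2\le12\kappa L\big(E_i(\theta;w)+\delta\big).
\end{align}
Let $\bar E_t=\frac1N\sum_iE_i(\theta^{(t)};-\tilde g_t/L)$. The shift $Lw$ does not depend on $i$, so the correction in line~5 has conditional variance at most $12\kappa L(\bar E_{t-1}+\delta)/B\le L(\bar E_{t-1}+\delta)/q$. The estimate in line~3 has variance at most $(2LD)^2/B_0\le\eps^2/32$.

Between two executions of line~3, the error $\tilde g_t-g(\theta^{(t)})$ is a martingale, and each correction affects at most $q$ iterations. Thus
\begin{align}
 \sum\nolimits_{t<T}\EE\norm{\tilde g_t-g(\theta^{(t)})}^2\le\frac{T\eps^2}{32}+L\sum\nolimits_{t<T}(\EE\bar E_t+\delta).
 \label{eq:vrerror}
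\end{align}
On the other hand, the definition of $\bar E_t$ gives
\[
 J(\theta^{(t+1)})\le J(\theta^{(t)})+\delta-\frac1{2L}\norm{g(\theta^{(t)})}^2+\frac1{2L}\norm{\tilde g_t-g(\theta^{(t)})}^2-\bar E_t.
\]
We sum over $t$ and insert Eq.~\ref{eq:vrerror}. The slack terms have a negative total coefficient and can be dropped, which leaves
\[
 \frac1T\sum\nolimits_{t<T}\EE\norm{g(\theta^{(t)})}^2\le\frac{2L\Delta}T+3L\delta+\frac{\eps^2}{32}\le\frac{13}{64}\eps^2.
\]
By Eq.~\ref{eq:key}, $\EE S^2\le\frac{13}{16}\eps^2+\frac18\eps^2\le\eps^2$.

If $n\le\kappa$, then $q=1$ and there are $O(nT)$ inferences. Otherwise there are $O(n(1+T/q)+BT)=O(n+\Gamma\sqrt{\kappa n})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $\kappa\ge R^2$, then $K=R\ge\sqrt n$ and $\cC=\Theta(Kn\Gamma)$. Use Proposition~\ref{prop:batch} if $N\le R^2$ and Proposition~\ref{prop:stochastic} otherwise. If $\kappa<R^2$, use Proposition~\ref{prop:vr}. In each case the index of the output can be drawn in advance, and the number of inferences is $O(\cC/K)$. Multiply by Eq.~\ref{eq:inference}.
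\end{proof}

\begin{remark}
Eq.~\ref{eq:slack} gives $\norm{\nabla J}^2\le2\norm g^2+12\kappa L\delta$. With $\delta=\delta_\eps/\kappa$, Alg.~\ref{alg:vr} therefore achieves $\EE\norm{\nabla J}^2\le\eps^2$. For $\kappa<R^2$ this only changes the logarithm in Theorem~\ref{thm:main}(a) to $\log(2R)$.
\end{remark}

\section{A Lower Bound for Methods with Unlimited Memory}
\label{sec:lower}

The hard problem has $T$ stages, which must be completed in order. The parameters are $\theta=(x,y)$ up to scaling. In stage $j$, inference pulls $y$ towards a hidden vector $v_j$. Once $y$ is near $v_j$, the block $x_j$ is pulled towards a second hidden vector $z_j$, and its arrival starts the next stage. The terms are divided into $\nu$ groups. Each group holds one piece of $v_j$, and extracting a piece takes about $k$ calls.

\subsection{The construction}

Fix integers $k,T\ge1$ and $1\le\nu\le N$, and a number $A\ge100$. Split the terms into $\nu$ groups whose sizes differ by at most one. Terms in the same group will be identical. In this section $i$ indexes groups, and $\pi_i\in[\frac1{2\nu},\frac2\nu]$ is the fraction of terms in group $i$.

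The variables are $x=(x_1,\dotsc,x_T)$, $y=(y_1,\dotsc,y_\nu)$ and the latent vector $p$. All of $x_j,y_i,p$ lie in $\RR^m$ for a large $m$, and $\norm p\le2$. The hidden data are unit vectors $z_1,\dotsc,z_T$ and, for each group, an orthonormal family $(e_{i,j,l})_{1\le j\le T,\,0\le l\le k}$. Put
\begin{align}
 w_{i,j}=e_{i,j,0}+\frac1{\sqrt k}\sum\nolimits_{l=1}^ke_{i,j,l},\qquad v_j=(\sqrt{\pi_i}\,w_{i,j})_{i=1}^\nu.
\end{align}
The $v_j$ are orthogonal and have norm $\sqrt2$.

\paragraph{The inference problem}
Define a symmetric tridiagonal matrix $H$ on $\RR^{k+1}$ by
\[
 \xi^TH\xi=\xi_0^2+k(\sqrt k\,\xi_1-\xi_0)^2+k^2\sum\nolimits_{l=2}^k(\xi_l-\xi_{l-1})^2.
\]
For $l\ge1$, telescoping and the Cauchy--Schwarz inequality give $k\xi_l^2\le(1+l/k)\,\xi^TH\xi$. Hence $\norm\xi^2\le3\,\xi^TH\xi$. All differences vanish at $\omega=(1,k^{-1/2},\dotsc,k^{-1/2})$, so $H\omega=(1,0,\dotsc,0)$. The off-diagonal entries of $H$ are nonpositive, and its absolute row sums are at most $4k^2$. Therefore
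\[
 \xi^TH\xi=4k^2\norm\xi^2-\sum\nolimits_{l=0}^k\sigma_l\xi_l^2-\sum\nolimits_{l=1}^k\sigma_l'(\xi_l+\xi_{l-1})^2,
\]
where $\sigma_l=4k^2-\sum_{l'}|H_{ll'}|\ge0$ and $\sigma_l'=-H_{l,l-1}\ge0$.

For group $i$ write $\xi_{j,l}=e_{i,j,l}^Tp$ and $\xi_j=(\xi_{j,l})_l$. The quadratic form
\[
 Q_i(p)=\sum\nolimits_j\xi_j^TH\xi_j+4k^2\Big(\norm p^2-\sum\nolimits_j\norm{\xi_j}^2\Big)
\]
satisfies
\begin{align}
 \norm p^2\le3Q_i(p),\qquad\sum\nolimits_j\xi_{j,0}^2\le Q_i(p).
 \label{eq:Q}
\end{align}
Let $\psi(s)=\frac12(|s|-\tau)_+^2$ with a small $\tau>0$. For $a\in\RR^T$ define
\begin{align}
 h_i(p,a)=2k^2\norm p^2+\tfrac12\norm a^2-\sum_{j=1}^T\Big[a_j\xi_{j,0}+\sum_{l=0}^k\sigma_l\psi(\xi_{j,l})+\sum_{l=1}^k\sigma_l'\psi(\xi_{j,l}+\xi_{j,l-1})\Big].
 \label{eq:h}
\end{align}
With $p_i^a=\sum_ja_jw_{i,j}$, the identities above give
\begin{align}
 h_i(p,a)=\tfrac12Q_i(p-p_i^a)+\varrho_i(p).
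 \label{eq:hsplit}
\end{align}
Here $\varrho_i$ is a nonnegative combination of the Huber function $s^2/2-\psi(s)$ applied to linear forms in $p$. So $\varrho_i$ is convex and nonnegative, with $\varrho_i(0)=0$. The Huber function is $\tau$-Lipschitz, and we fix $\tau$, depending only on $A,k,T$, such that $A\norm{\nabla\varrho_i}\le1$. By Eq.~\ref{eq:hsplit}, $h_i$ is nonnegative and $\frac13$-strongly convex in $p$. By Eq.~\ref{eq:h}, its gradient in $p$ is then $4k^2$-Lipschitz.

\paragraph{Selecting the stage}
Fix two $C^\infty$ functions. The first, $\beta$, is nonincreasing, equals $1$ on $(-\infty,\frac14]$ and equals $0$ on $[\frac12,\infty)$. The second, $\chi$, is nondecreasing, equals $0$ on $(-\infty,\frac1{16}]$, equals $1$ on $[\frac34,\infty)$, and has $\chi'\ge1$ on $[\frac1{12},\frac12]$. Define the absolute constants
\[
 M=\max|\beta'|\ge4,\qquad\lambda=\frac1{20M},\qquad\Lambda=6M^2+1,\qquad c_0=\frac\lambda6,
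\]
and let
\begin{align}
 r_j=\norm{x_j-z_j},\qquad b_j=\beta(r_j),\qquad a_j(x)=\beta\big(\norm{(1-b_1,\dotsc,1-b_{j-1},b_j)}\big).
\end{align}
The norm inside $a_j$ is below $\frac12$ for at most one $j$, since two such indices $j<j'$ would require both $b_j<\frac12$ and $1-b_j<\frac12$. For every other index, $a_j$ vanishes with all its derivatives. Each $b_j$ depends only on its own block. It follows that $\norm a\le1$ and $\norm{\partial a/\partial b_j}\le M$, and that the first two derivatives of $x\mapsto a(x)$ have operator norms bounded by absolute constants.

\paragraph{The objective}
Set
\begin{align}
 W(x,y)&=2+\tfrac12\norm y^2+\sum_{j=1}^T\Big[\Lambda\chi(r_j)+\tfrac12(\norm{x_j}-1)_+^2+\lambda\,\beta(\norm{y-v_j})\,\chi(r_j/6)\Big],\\
 f_i(x,y,p)&=W(x,y)+A\,h_i(p,a(x))-\pi_i^{-1/2}p^Ty_i,\\
 F(x,y)&=\sum\nolimits_i\pi_i\min_{\norm p\le2}f_i(x,y,p).
\end{align}
The functions $\beta(\norm{y-v_j})$ have disjoint supports, and the other summands of $W$ act on separate blocks. So $\nabla W$ is $O(1)$-Lipschitz. By Danskin's theorem $F$ is differentiable. Using $h_i\ge0$ for the first bound and the trial point $p=p_i^a$ for the second, we get
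\begin{align}
 F\ge2+\tfrac12\norm y^2-2\norm y\ge0,\qquad F(0,0)\le2+\Lambda T+\sqrt2\le(\Lambda+4)T.
 \label{eq:Fgap}
\end{align}

\subsection{Small gradients require all stages}

\begin{lemma}
\label{lem:gradient}
If $r_j>\frac12$ for some $j$, then $\norm{\nabla F(x,y)}\ge c_0$.
\end{lemma}
\begin{proof}
Suppose that $\norm{\nabla F}<c_0$. Let $p_i^*$ minimize $f_i(x,y,\cdot)$, and put $d_i=p_i^*-p_i^a$. The point $p_i^a$ is feasible, since its norm is at most $\sqrt2$. First-order optimality and Eqs.~\ref{eq:Q} and~\ref{eq:hsplit} give
\[
 A\,Q_i(d_i)\le\big(\pi_i^{-1/2}\norm{y_i}+1\big)\norm{d_i}\le\big(\pi_i^{-1/2}\norm{y_i}+1\big)\sqrt{3Q_i(d_i)}.
\]
By Minkowski's inequality,
\begin{align}
 \Big(\sum\nolimits_i\pi_iQ_i(d_i)\Big)^{1/2}\le\frac{\sqrt3\,(\norm y+1)}A.
 \label{eq:deviation}
\end{align}
The gradient in $y$ is
\[
 \nabla_yF=y-\sum\nolimits_ja_jv_j-(\sqrt{\pi_i}\,d_i)_i+\lambda\sum\nolimits_j\chi(r_j/6)\,\nabla_y\beta(\norm{y-v_j}).
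\]
The last sum, with its factor $\lambda$, has norm at most $\frac1{20}$, and $c_0\le\frac1{20}$. Hence $\norm{y-\sum_ja_jv_j}\le0.1+0.03(\norm y+1)$. This first gives $\norm y\le2$, and then
\begin{align}
 \big\lVert y-\sum\nolimits_ja_jv_j\big\rVert<\tfrac14.
 \label{eq:ynear}
\end{align}

Let $\zeta=A\sum_i\pi_i\nabla_ah_i(p_i^*,a)$. We have $\partial h_i/\partial a_j=-e_{i,j,0}^Td_i$ at $p_i^*$, so Eqs.~\ref{eq:Q} and~\ref{eq:deviation} give $\norm\zeta\le3\sqrt3<6$. For $r_j>0$, the derivative of $F$ along the unit vector $(x_j-z_j)/r_j$ in block $j$ is
\begin{align}
 \Lambda\chi'(r_j)+G_j+\frac\lambda6\beta(\norm{y-v_j})\chi'(r_j/6)+\beta'(r_j)\,\zeta^T\frac{\partial a}{\partial b_j}.
 \label{eq:radial}
\end{align}
Here $G_j$ is the contribution of $\frac12(\norm{x_j}-1)_+^2$. This function is convex and vanishes at $z_j$, so $G_j\ge(r_j-2)_+^2/(2r_j)$. The first three terms in Eq.~\ref{eq:radial} are nonnegative. The last is at least $-6M^2$, and it vanishes unless $r_j\in[\frac14,\frac12]$.

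If some $r_j$ lies in $[\frac14,\frac12]$, then Eq.~\ref{eq:radial} is at least $\Lambda-6M^2=1$, a contradiction. Otherwise all $b_j$ are $0$ or $1$. Let $j$ be the first index with $r_j>\frac12$. Then $a_j=1$ and the other entries of $a$ vanish, so $\beta(\norm{y-v_j})=1$ by Eq.~\ref{eq:ynear}. If $r_j\le3$, the third term in Eq.~\ref{eq:radial} is at least $c_0$. If $r_j>3$, the second is at least $\frac16$. Both cases contradict $\norm{\nabla F}<c_0$.
\end{proof}

\subsection{Each stage takes many calls}

Draw the vectors $z_j$ and the $\nu$ orthonormal families independently and uniformly. Let $P=\lceil\nu k/8\rceil$.

\begin{lemma}
\label{lem:hiding}
Let $m$ be large enough in terms of $\nu,k,T,\tau$. The output $(x,y)$ of any randomized method that makes fewer than $TP$ calls to the $f_i$ satisfies $r_T>\frac34$ and $\norm{y-v_T}>\frac12$ with probability at least $\frac34$.
\end{lemma}
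\begin{proof}
Fix the random seed of the method, and add dummy calls so that its output is the point of call number $TP$. Divide the calls into $T$ consecutive phases of length $P$.

\emph{A simulated oracle.} We disclose the hidden vectors gradually. When group $i$ is called in phase $j$, we disclose the first undisclosed vector among $e_{i,j,0},\dotsc,e_{i,j,k}$, if there is one. We then answer with the value and gradient of $f_i$, modified in two ways:
\begin{itemize}
\item for all $j'\ge j$, we replace $\chi(r_{j'})$ by $1$, and both $b_{j'}$ and $\beta(\norm{y-v_{j'}})$ by $0$;
\item we delete every term of Eq.~\ref{eq:h} that contains an undisclosed vector.
\end{itemize}
At the end of phase $j$ we disclose $z_j$ and all remaining vectors $e_{i,j,l}$ of that stage. The simulated answers depend only on disclosed vectors.

\emph{Queries are almost orthogonal to undisclosed vectors.} Fix $0<\gamma<\min\{\tau/4,1/(8\sqrt k)\}$. Call a query $(x,y,p)$ \emph{blind} if all vectors that are undisclosed when it is chosen satisfy
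\[
 |z_j^Tx_j|\le\gamma\norm{x_j},\qquad|e_{i,j,l}^Ty_i|\le\gamma\norm{y_i},\qquad|e_{i,j,l}^Tp|\le\gamma\norm p.
\]
In the simulated run, each query and the index of each disclosure are functions of the vectors disclosed earlier. Conditionally on those vectors, an undisclosed $z_j$ is therefore uniform on the sphere. An undisclosed $e_{i,j,l}$ is uniform on the unit sphere of the orthogonal complement of the disclosed vectors of group $i$. By Markov's inequality for the squared inner product, each displayed condition fails with probability at most $\gamma^{-2}/(m-T(k+1))$. The number of conditions does not depend on $m$. For large $m$, all $TP$ queries are thus blind with probability at least $\frac34$.

\emph{Blind queries are answered correctly.} Consider a blind query in phase $j$, and let $j'\ge j$. Then
\[
 r_{j'}^2\ge\norm{x_{j'}}^2-2\gamma\norm{x_{j'}}+1\ge1-\gamma^2>(3/4)^2.
\]
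Let $v'$ be the part of $v_{j'}$ formed by the vectors $e_{i,j',l}$ with $l\ge1$ that are undisclosed when the query is chosen. At most $P-1$ vectors of stage $j'$ have been disclosed, so
\[
 1\ge\norm{v'}^2\ge1-\frac{2(P-1)}{\nu k}\ge\frac34,\qquad|y^Tv'|\le\gamma\sqrt k\,\norm y.
\]
If $\norm{y-v_{j'}}\le\frac12$, then $\norm y\le2$ and $\frac12\ge(v_{j'}-y)^Tv'\ge\frac34-2\gamma\sqrt k>\frac12$, which is impossible. Hence $\norm{y-v_{j'}}>\frac12$.

The first modification therefore changes nothing near the query. In particular $b_j=0$ there, so the deleted terms $a_{j'}\xi_{j',0}$, which all have $j'>j$, vanish. Because one further vector of the chain is disclosed before answering, a deleted $\psi$-term contains only vectors that were undisclosed when the query was chosen. Its argument has absolute value at most $4\gamma<\tau$, so it also vanishes near the query.

If all simulated queries are blind, the simulated and true runs thus agree by induction. The two strict inequalities above, applied to the last query, prove the claim.
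\end{proof}

\subsection{Choice of the parameters}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For a small absolute constant $c_1\in(0,1)$ put
\[
 k=\lfloor c_1K\rfloor,\qquad\nu=\lceil c_1^2n\rceil,\qquad A=\max\{100,\sqrt\nu/k\}.
\]
We may assume $K\ge1/c_1$. Then $k=\Theta(K)$, $\nu=\Theta(n)$, $\nu\le N$ and $kA\le100c_1R$. Moreover
\begin{align}
 \cC=\Theta\big(\nu k(1+\Gamma/A)\big).
 \label{eq:Cform}
\end{align}

The map $(x,y,p')\mapsto f_i(x,y,p'/k)$ has a $C_1A$-Lipschitz gradient on its domain, for an absolute constant $C_1\ge7$. Indeed, $W$ contributes $O(1)$, and the part of $Ah_i$ that depends only on $p$ contributes $4A$. The part $A(\frac12\norm a^2-\sum_ja_j\xi_{j,0})$ contributes $O(A)$, because $\norm p\le2$. The bilinear term contributes at most $\sqrt{2\nu}/k\le\sqrt2A$.

Let $\cU$ be the ball of radius $2k\ell$, and let every term in group $i$ be
\begin{align}
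 (\theta,u)\mapsto\frac{L\ell^2}{C_1A}\,f_i\Big(\frac\theta\ell,\frac u{k\ell}\Big),\qquad\text{where }\ell=\frac{2C_1A\eps}{c_0L}.
\end{align}
We check that this problem belongs to $\cP$.
\begin{enumerate}
\item The radius is $2k\ell=(4C_1/c_0)\,kAD/R$, which is at most $D$ for small $c_1$.
\item The gradient is $L$-Lipschitz. The modulus of strong convexity is at least $L/(3C_1k^2)$, which is at least $\mu$ for small $c_1$.
\item By Eq.~\ref{eq:Fgap}, $J\ge0$ and $J(0)\le C_2AT\eps^2/L$ with $C_2=4C_1(\Lambda+4)/c_0^2$. We take $T=\lfloor\Gamma/(C_2A)\rfloor$, so that $J(0)\le\Delta$.
\item All terms coincide at $u=0$.
\end{enumerate}
Also $\nabla J(\theta)=(2\eps/c_0)\nabla F(\theta/\ell)$.

\emph{Case $T\ge1$.} By Eq.~\ref{eq:Cform}, $TP=\Omega(\cC)$. By Lemma~\ref{lem:hiding}, a method with fewer than $TP$ calls returns a point with $r_T>\frac34$ with probability at least $\frac34$. By averaging, the same holds for some fixed choice of the hidden vectors. Lemma~\ref{lem:gradient} then gives $\norm{\nabla J}\ge2\eps$ on the ball of radius $\ell/4$ around the output $\theta$. If $S(\theta)<2\eps$, then $\norm{\hat\theta-\theta}<\eps/L\le\ell/4$, and so $S(\theta)=\norm{\nabla J(\hat\theta)}\ge2\eps$. This contradiction shows that $S(\theta)\ge2\eps$.

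\emph{Case $T=0$.} Now $\cC=O(\nu k)$, and a single stage suffices. In the construction take one stage, drop $x$, set $a_1=1$ and $W=2+\frac12\norm y^2$, and use $A^2$ in place of $A$. Let the terms be
\[
 (\theta,u)\mapsto\frac{L\ell^2}{C_1}\,f_i\Big(\frac\theta\ell,\frac u{Ak\ell}\Big),\qquad\text{where }\ell=\frac{2C_1\eps}{c_0L},\quad\norm u\le2Ak\ell.
\]
Their gradients are Lipschitz with constant $(1+4+\sqrt2)L/C_1\le L$. The radius, the strong convexity and item~4 are as before. We have $F\ge0$ and $F(0)\le4$, so $J(0)=O(\eps^2/L)\le\Delta$ once $\Gamma\ge C$.

The derivation of Eq.~\ref{eq:ynear} shows that $\norm{\nabla F}\ge c_0$ whenever $\norm{y-v_1}\ge\frac14$. The proof of Lemma~\ref{lem:hiding}, with the terms involving $x$ omitted, shows that after fewer than $P$ calls the output has $\norm{y-v_1}>\frac12$ with probability at least $\frac34$. Since $P=\Omega(\cC)$, we conclude as in the first case.
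\end{proof}

\section{Application to Robust Estimation}

Consider robust linear regression with a truncated quadratic loss and threshold $s>0$. In half-quadratic form, with data $(X_i,m_i)$ and confidence weights $u\in[0,1]$,
\[
 \ub J_i(\theta,u)=\frac u2\norm{X_i\theta-m_i}^2+\frac{1-u}2s^2,\qquad J_i(\theta)=\tfrac12\min\big\{\norm{X_i\theta-m_i}^2,s^2\big\}.
\]
The objective is not coercive and in general not differentiable, so the assumptions of~\cite{zach} are not guaranteed. However, Eq.~\ref{eq:upper} holds with $L=\max_i\norm{X_i}^2$, and all $J_i$ are nonnegative. Take $\delta_t=0$ and step sizes as in Theorem~\ref{thm:as}. Then $S(\theta^{(t)})\to0$ almost surely for every schedule $\rho_t\le1/(2L)$ with $\sum_t\alpha_t\rho_t<\infty$, with no assumption on the trajectory. This permits the weights to stay deliberately inexact for a long time, a strategy that helped to avoid poor local minima in the ReGeMM experiments of~\cite{zach}.

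\section{Conclusion}

We have replaced the asymptotic guarantees for truncated inference by bounds on the total work, together with lower bounds for all randomized first-order methods. For convex inference the bounds match up to a constant, and SuDeMM with a gap floor is optimal. For strongly convex inference a variance-reduced stateless method is optimal up to the factor $\log(2R/K)$.

We do not know whether this factor is necessary. The lower bound also concerns the worst case in high dimension, with first-order access to the functions $\ub J_i$. It does not rule out gains from warm starts in low dimension, or from solvers that use additional structure of a particular model.

\appendix

\section{Almost sure convergence of the stochastic method}
\label{app:as}

We use the theorem of Robbins and Siegmund~\cite{robbins}. Let $X_t\ge0$ be adapted, and let $\eta_t,\eta_t',Y_t\ge0$ be $\cF_{t-1}$-measurable, with
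\[
 \EE[X_t\mid\cF_{t-1}]\le(1+\eta_t)X_{t-1}+\eta_t'-Y_t.
\]
Then, almost surely on $\{\sum_t(\eta_t+\eta_t')<\infty\}$, the sequence $X_t$ has a finite limit and $\sum_tY_t<\infty$. Our random variables take finitely many values for each $t$, so they are integrable.

\begin{proof}[Proof of Theorem~\ref{thm:as}(a)]
Let $\eta_t=L\alpha_t(\alpha_t+\rho_t)V_t/(1+J(\theta^{(t-1)}))$. Since $J\le\Phi$, Eq.~\ref{eq:onestep} implies
\[
 \EE[\Phi_t\mid\cF_{t-1}]\le(1+\eta_t)\Phi_{t-1}+(\eta_t+2L\alpha_t\delta_t)-\frac{\alpha_t}2S_{t-1}^2.
\]
On $\mathcal E$ we have $\sum_t\eta_t<\infty$. The following statements hold almost surely on $\mathcal E$.

The sequence $\Phi_t$ converges and $\sum_t\alpha_tS_{t-1}^2<\infty$. In particular $\liminf_tS_t=0$. The values $J(\theta^{(t)})$ are bounded, and so $V=\sup_tV_t$ is finite. The martingale with increments $\alpha_t(\norm{g_t}-\EE[\norm{g_t}\mid\cF_{t-1}])$ has predictable quadratic variation at most $V\sum_t\alpha_t^2<\infty$, so it converges. As $S$ is $2L$-Lipschitz,
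\begin{align}
 |S_{t'}-S_t|\le2L\sqrt V\sum\nolimits_{r=t+1}^{t'}\alpha_r+o(1)\qquad\text{as }t\to\infty,\text{ uniformly in }t'>t.
 \label{eq:slow}
\end{align}
Suppose that $S_t\ge2s$ for some $s>0$ and infinitely many $t$. For each such $t$, let $t'$ be the first later index with $S_{t'}<s$. Then
\[
 \sum\nolimits_{r=t+1}^{t'}\alpha_r\le s^{-2}\sum\nolimits_{r>t}\alpha_rS_{r-1}^2\to0,
\]
while $|S_{t'}-S_t|\ge s$. This contradicts Eq.~\ref{eq:slow}. Hence $S_t\to0$, and by continuity $S$ vanishes at every accumulation point.

Uniformly bounded gradients clearly imply $\mathcal E$. If $J_i\ge0$, then Eq.~\ref{eq:upper} with $w=-g_t/L$ and the stopping test give
\[
 \norm{g_t}^2\le2L\,\ub J_i(\theta^{(t-1)},u)\le2LJ_i(\theta^{(t-1)})+L\rho_t\norm{g_t}^2+2L\delta_t.
\]
For $\rho_t\le1/(2L)$ this yields $V_t\le4L(J(\theta^{(t-1)})+\delta_t)$, which implies $\mathcal E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:as}(b)]
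Replacing $\rho_t$ by $\min\{\rho_t,1\}$ makes the test stricter and keeps $\sum_t\alpha_t\rho_t=\infty$, so we assume $\rho_t\le1$. For $\theta=(x,x')\in\RR^2$ and $u\in\RR$ let
\[
 \ub J_i(\theta,u)=f(x)+(-1)^ix'+\tfrac12(x-u)^2,\qquad i=1,2.
\]
We will construct $f:\RR\to[0,1]$ with $|f'|\le1$ and $f'$ $1$-Lipschitz. Then Eq.~\ref{eq:upper} holds with $L=2$, and $J(\theta)=f(x)$. We take $\lb J_i=J_i$. Since $\norm{g_t}\ge1$, every $u$ with $|x-u|\le\sqrt{\rho_t}$ passes the test.

Write $x_t$ for the first coordinate of $\theta^{(t)}$, with $x_0=0$. Let inference return $u=x_{t-1}+f'(x_{t-1})_++\sqrt{\rho_t}/2$. This choice is admissible whenever
\begin{align}
 f'(x_{t-1})\le\sqrt{\rho_t}/2.
 \label{eq:admissible}
\end{align}
It gives bounded gradients and the deterministic recursion
\[
 x_t=x_{t-1}+\alpha_t\big(\sqrt{\rho_t}/2+(-f'(x_{t-1}))_+\big).
\]
Thus $x_t$ increases to infinity, with steps tending to zero.

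We build $f$ from left to right, alternating gentle ascents with steep descents. Set $f=0$ on $(-\infty,0]$. Suppose $f$ is defined up to an iterate $X=x_{t_0}$, with $f(X)=f'(X)=0$. As long as $f'\ge0$, the next iterates are the points
\[
 \bar x_t=X+\tfrac12\sum\nolimits_{r=t_0+1}^t\alpha_r\sqrt{\rho_r}.
\]
Let $\phi=\sqrt{\rho_t}/2$ on $[\bar x_{t-1},\bar x_t)$ for $t>t_0$. This function is nonincreasing, and its integral is $\frac14\sum_{t>t_0}\alpha_t\rho_t=\infty$. Hence $\tilde\phi(x)=\int_x^{x+1}\phi$ is $1$-Lipschitz, is at most $\phi(x)$, and has an infinite integral. Define
\[
 f'(x)=\begin{cases}\min\{x-X,\ X'-x,\ \tilde\phi(x)\},&X\le x\le X',\\[2pt] -\min\{x-X',\ X'+2-x\},&X'\le x\le X'+2,\end{cases}
\]
where $X'$ is chosen by continuity such that $f(X')=1$. Then $f(X'+2)=0$. Continue with $f=0$ up to the first iterate beyond $X'+2$, and repeat the construction from there.

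Eq.~\ref{eq:admissible} holds on the ascents because $f'\le\phi$, and elsewhere because $f'\le0$. The iterates cross infinitely many descents with steps tending to zero. Therefore $\limsup_t\norm{\nabla J(\theta^{(t)})}=1$. Finally, $\norm{\nabla J(\theta)}\le\norm{\nabla J(\hat\theta)}+\norm{\hat\theta-\theta}=\frac54S(\theta)$, so $\limsup_tS_t\ge\frac45$.
\end{proof}

\end{document}
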